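# Minimax Optimal Calibration for Computer Models with Massive Physical Observations and Few Computer Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a computer model on an optimal Poisson subsample of size $r$ gives an error of order $r^{-1/2}$, and it still requires the model, or a nearly exact surrogate, at all $n$ physical observations. We determine the best accuracy attainable when the model is run only $m$ times in total. For a model with $d$ inputs, smoothness $s$ in these inputs and discrepancy at most $\delta$, the minimax rate for the calibration parameter is
$$n^{-1/2}+m^{-1/2}n^{-s/(2s+d)}+m^{-1/2}\min(\delta,m^{-s/d}).$$
It is attained by weighted least squares on a subsample that is balanced at two spatial scales and drawn without running the model. No surrogate or derivative code is needed. Full-data efficiency is attainable uniformly if and only if $m/n^{d/(2s+d)}\to\infty$, even when the model is perfect. We also give a normal approximation and variance estimators.

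## 1 Introduction

A computer model of a physical system usually contains parameters that have to be learned from field data. This task is known as *calibration*. The standard approaches include the Bayesian method of Kennedy and O'Hagan (2001), the $L_2$ calibration of Tuo and Wu (2015), and the ordinary least squares (OLS) calibration of Wong et al. (2017). When the number $n$ of physical observations is large, even OLS is costly, because each value of the loss takes $n$ runs of the model.

Lv, Wang and Yu (2022) reduced this cost by adapting optimal subsampling (Wang et al., 2018). Their main theorem shows that inverse probability weighted least squares (IPWLS) on a Poisson subsample of expected size $r$ is asymptotically normal at the rate $r^{-1/2}$. Three limitations remain. The rate is far from the full-data rate $n^{-1/2}$. The optimal probabilities involve the output and its gradient at all $n$ inputs. Finally, the surrogate that supplies these values must have uniform error $o_p(n^{-1/2})$, and the authors leave open what to do when the budget of runs does not permit this.

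Later subsampling methods are more accurate. Wang et al. (2026) lower the variance by stratification. Su and Wang (2024) obtain the rate $n^{-1/2}+r^{-1}$ for general M-estimators by a one-step correction, but the correction takes $n$ gradients. Tran et al. (2026) use determinantal subsamples to approximate the data average of an $s$-Hölder function of $d$ variables with error $r^{-1/2-s/d}$. They require $s\le1$, a smooth data density and $n$ large relative to $r$, and for a regression loss the response counts as a further variable. None of these results determines how many runs calibration needs.

Our approach builds on several known ideas. The exponent $1/2+s/d$ and its optimality for randomized integration go back to Bakhvalov (1959) and Haber (1969); see also Novak (1988) and Chopin and Gerber (2022). We reduce the data by a randomized Carathéodory procedure, which is the flight phase of the cube method (Deville and Tillé, 2004) without upper bounds on the weights. Grafström and Tillé (2013) combined such balancing with spatial locality. Dick and Feischl (2021) compressed least squares losses using the fact that their model-dependent part is affine in the response. What we add is balancing at two nested scales, which exploits a small discrepancy, and a lower bound that treats physical observations and adaptive runs jointly. Our contributions are as follows.

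- We propose balanced weighted least squares (BWLS) calibration. Its distance from the full-data estimator is $o_p(r^{-1/2})$ for a fixed model and an i.i.d. design, with no smoothness in the inputs. Under smoothness it is polynomially smaller.
- We compute the estimator with at most $m$ runs, including the pilot and the optimization, and obtain the error
$$n^{-1/2}+m^{-1/2}n^{-s/(2s+d)}+m^{-1/2}\min(\delta,m^{-s/d}).\tag{1.1}$$
The algorithm does not need to know the discrepancy $\delta$ or the design distribution.
- We prove that no procedure improves on (1.1). We also prove that any budget $m=O(n^{d/(2s+d)})$ forces a strict loss of efficiency, whereas any budget of larger order allows none to be lost.

Section 2 reviews the OLS and IPWLS calibrations. Section 3 introduces BWLS and states the upper and lower bounds. Section 4 gives the two-step algorithm and the variance estimators, and Section 5 contains a discussion. The proofs are in the Supplementary Material.

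## 2 Preliminaries

After rescaling, the inputs lie in $\Omega\subseteq[0,1]^d$. The physical data $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$ satisfy
$$y_i=\zeta(x_i)+e_i,$$
where $\zeta$ is the unknown true process and the errors have mean zero and variance $\sigma^2$. The computer model is a deterministic function $f(x,\theta)$, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. A *run* returns $f(x,\theta)$ at one chosen pair $(x,\theta)$. With $F$ the design distribution, the target is
$$\theta^*=\arg\min_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\int\{\zeta(x)-f(x,\theta)\}^2\,dF(x).$$
Write $f^*=f(\cdot,\theta^*)$ and $g=\nabla_\theta f(\cdot,\theta^*)$. The function $\Delta=\zeta-f^*$ is the *discrepancy*, and the model is *perfect* if $\Delta=0$.

Let $\ell_i(\theta)=\{y_i-f(x_i,\theta)\}^2$. The OLS estimator $\hat\theta$ minimizes $\ell=n^{-1}\sum_i\ell_i$. For an i.i.d. design, it is asymptotically normal with covariance
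$$\Sigma=\frac1nJ^{-1}VJ^{-1},\qquad J=\nabla^2L(\theta^*),\qquad V=4\int(\Delta^2+\sigma^2)gg^T\,dF.$$

IPWLS keeps observation $i$ independently with probability $\pi_i$, where $\sum_i\pi_i=r$, and gives it the weight $1/(n\pi_i)$. By Theorems 1 and 5 of Lv et al. (2022), this adds a subsampling covariance to $\Sigma$. For $r=o(n)$ the added term has exact order $1/r$, even with optimal probabilities (their Lemma 3.2). The rate printed as $o_p(r^{-1/2})$ in those theorems should therefore be read as $O_p(r^{-1/2})$.

For a smoothness index $s>0$ and a discrepancy bound $\delta\ge0$, define
$$m_n=n^{d/(2s+d)},\qquad \rho_n=n^{-s/(2s+d)},\qquad \varepsilon(r)=r^{-1/2}\{\rho_n+\min(\delta,r^{-s/d})\}.$$
Then (1.1) equals $n^{-1/2}+\varepsilon(m)$. We will use
$$\rho_n=m_n^{-s/d}=(m_n/n)^{1/2},\qquad (nr)^{-1/2}=o\{\varepsilon(r)\}.\tag{2.1}$$
In particular, $\varepsilon(r)=o(n^{-1/2})$ if and only if $r/m_n\to\infty$.

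We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\mathrm E^*$ and $\mathrm{Var}^*$ for moments given $\mathcal D_n$. The positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences.

## 3 Calibration via Balanced Subsampling

### 3.1 BWLS Calibration

The score of observation $i$ can be written in two ways:
$$\psi_i=\nabla\ell_i(\theta^*)=-2y_ig(x_i)+2(f^*g)(x_i)=-2\{\Delta(x_i)+e_i\}g(x_i).\tag{3.1}$$
By the first form, on a small cube the score is nearly a polynomial in $x_i$ plus $y_i$ times another polynomial. Sums of such terms can be matched exactly without knowing $f$. By the second form, the average score over many neighbouring observations is small whenever $\Delta$ is small. We use one spatial scale for each fact, together with the following tool.

**Lemma 3.1.** *Let $v_1,\dots,v_l\ge0$, and let $\phi_1,\dots,\phi_l\in\mathbb R^D$ have first coordinate one. In $O(lD^3)$ operations one can generate random weights $v_j'\ge0$, at most $D$ of them nonzero, such that $\mathrm Ev_j'=v_j$ for all $j$ and $\sum_jv_j'\phi_j=\sum_jv_j\phi_j$.*

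We call this operation a *reduction*. Fix a degree $k\ge0$, and let $P(x)$ be the vector of all monomials of degree at most $k$, starting with $1$. Put
$$\phi_i=(P(x_i)^T,\ y_iP(x_i)^T)^T\in\mathbb R^D,\qquad D=2\binom{d+k}{d}.$$
For a subsample budget $2D^2\le r\le n$, let
$$R=\lfloor r/(2D^2)\rfloor,\qquad K=\max(R,\lceil m_n\rceil),\qquad n_0=\lceil n/K\rceil.$$
Let $N_t$ be the largest power of two with $N_t^d\le t$. Partition $[0,1]^d$ into *coarse cubes* of side $1/N_R$, and partition these into *fine cubes* of side $1/N_K$.

**Algorithm 1 (two-scale balanced subsampling).**

1. Split the $n_Q$ observations in each fine cube $Q$, in index order, into $\lceil n_Q/n_0\rceil$ *clusters* whose sizes differ by at most one.
2. In each coarse cube, collect the clusters in a fixed order into *strata*. Close a stratum as soon as it has at least $n/R$ observations. Any remaining clusters form one more stratum.
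3. In each stratum, reduce the cluster weights $|A|/n$ with the vectors $\bar\phi_A=|A|^{-1}\sum_{i\in A}\phi_i$. Call the results $W_A$.
4. In each cluster $A$, reduce the weights $1/|A|$ with the vectors $\phi_i$. Call the results $v_i'$, and return $w_i=W_Av_i'$.

All reductions use independent random numbers.

**Lemma 3.2.** *There are at most $2K$ clusters and $2R$ strata. Each stratum has at most $3n/R$ observations, and at most $r$ weights are nonzero. Given $\mathcal D_n$, the weights in different strata are independent and $\mathrm E^*w_i=1/n$. For every cluster $A$ and stratum $G$,*
$$\sum_{i\in A}w_i\phi_i=W_A\bar\phi_A,\qquad \sum_{i\in G}w_i\phi_i=\frac1n\sum_{i\in G}\phi_i.\tag{3.2}$$

For fixed $d$ and $k$, Algorithm 1 takes $O(n)$ arithmetic operations and no runs. The BWLS estimator is
$$\tilde\theta=\arg\min_{\theta\in\Theta}\tilde\ell(\theta),\qquad \tilde\ell(\theta)=\sum_{i=1}^nw_i\ell_i(\theta).$$

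### 3.2 Asymptotic Properties

For a function $u$, let $\|u\|_p^p=n^{-1}\sum_i\mathrm E|u(x_i)|^p$. For an i.i.d. design, this gives the $L_p(F)$ norm. Let $\mathcal S_N$ consist of the $\mathbb R^q$-valued functions that are polynomials of degree at most $k$ on each grid cube of side $1/N$. Define
$$\omega_p(N)=\min_{P_1,P_2\in\mathcal S_N}\{\|g-P_1\|_p+\|f^*g-P_2\|_p\}.$$
We use the following assumptions.

**(H.1)** The errors are i.i.d. and independent of the design, with mean zero and variance $\sigma^2\le C$.

**(H.2)** The set $\Theta$ contains the ball $\Theta_0$ of radius $c$ about $\theta^*$, and $L(\theta)-L(\theta^*)\ge c|\theta-\theta^*|^2$ on $\Theta$.

**(H.3)** We have $|\zeta|,|f|\le C$. For every $x$, the map $f(x,\cdot)$ is $C$-Lipschitz on $\Theta$, and it has continuous derivatives up to order three on $\Theta_0$, all bounded by $C$.

**(H.4)** Either the design is i.i.d. from $F$, or it is deterministic and $L_n(\theta)=n^{-1}\sum_i\{\zeta(x_i)-f(x_i,\theta)\}^2$ satisfies
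$$\sup_\Theta|L_n-L|\to0,\qquad \nabla L_n(\theta^*)=O(n^{-1/2}),\qquad \nabla^2L_n(\theta^*)-J\to0.$$

**(H.5)** We have $\|\Delta\|_2\le\delta$, and $\omega_2(N)\le CN^{-s}$ for $N=1,2,4,\dots$.

We allow $\zeta$, $f$, $F$, $\delta$ and the error law to change with $n$. The rates below therefore hold uniformly over models that share the same constants. By the *fixed case* we mean that $\zeta$, $f$, $F$ and the error law do not change and that the design is i.i.d.

Assumptions (H.1)–(H.4) are essentially those of Lv et al. (2022). We need two error moments rather than six, and we bound $\zeta$, $f$ and the Lipschitz constants explicitly. For a fixed model, (H.2) follows from a unique interior minimizer with $J$ positive definite.

Assumption (H.5) takes the place of their condition on the surrogate. If $k+1\ge s$, its second part holds for *every* design when $f^*$ and $g$ lie in an $s$-Hölder ball on $[0,1]^d$, by Taylor's theorem. It also holds for an i.i.d. design with bounded density when $g$ and $f^*g$ lie in a ball of the Sobolev space $H^s=H^s([0,1]^d)$. This follows from the standard bound $CN^{-s}\|u\|_{H^s}$ for piecewise polynomial approximation of $u$ in $L_2$ (Dupont and Scott, 1980). No smoothness of $\zeta$ is required.

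**Theorem 1.** *Assume (H.1)–(H.4), and let $r\to\infty$ with $r\le n$.*

*(i) We have $\tilde\theta-\hat\theta=O_p[r^{-1/2}\{\omega_2(N_R)+n^{-1/2}\}]$. In the fixed case, this is $o_p(r^{-1/2})$.*

*(ii) If (H.5) also holds, then*
$$\tilde\theta-\hat\theta=O_p\{\varepsilon(r)\},\qquad \tilde\theta-\theta^*=O_p\{n^{-1/2}+\varepsilon(r)\}.$$

*(iii) If (H.5) holds and $r/m_n\to\infty$, then $\sqrt n(\tilde\theta-\hat\theta)=o_p(1)$. In the fixed case, it follows that $\sqrt n(\tilde\theta-\theta^*)\to\mathcal N(0,J^{-1}VJ^{-1})$ in distribution.*

By part (i), for $r=o(n)$ the BWLS estimator has an error of smaller order than optimal IPWLS even without (H.5). For constant $\delta>0$, the rate in (ii) is $n^{-1/2}+r^{-1/2-s/d}$. For a perfect model it is $n^{-1/2}+r^{-1/2}n^{-s/(2s+d)}$, so the subsampling error decreases with $n$ as well as with $r$.

### 3.3 Optimality

A *procedure with budget $m$* sees all of $\mathcal D_n$ and makes at most $m$ runs. It may randomize, choose each run in light of the earlier ones, and do unlimited computation. This covers every method that fits a surrogate to $m$ runs.

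The lower bound already holds in a simple class. Let the design be i.i.d. uniform on $[0,1]^d$, and let the errors be $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed and known. Take $\Theta=[-1,1]^q$ and
$$f(x,\theta)=\theta^Tb(x)+u(x),$$
where $b_1=1,b_2,\dots,b_q$ are fixed, known, orthonormal polynomials. Let $\mathcal M(\delta)$ be the set of pairs $(\zeta,u)$ such that
$$\|u\|_{H^s}\le1,\quad \sup|u|\le1,\quad \sup|\zeta|\le1,\quad |\theta^*|\le\tfrac12,\quad \|\Delta\|_2\le\delta.$$
Here $L(\theta)-L(\theta^*)=|\theta-\theta^*|^2$, and $g=b$ and $f^*g$ are bounded in $H^s$. Thus (H.1)–(H.5) hold with common constants when $k+1\ge s$.

**Theorem 2.** *Let $m\to\infty$ and $\delta=\delta_n\in[0,1]$. The infima below are over all procedures $\theta^\dagger$ with budget $m$.*

*(i) There is a constant $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\theta^\dagger}\ \sup_{\mathcal M(\delta)}\mathrm P\big[|\theta^\dagger-\theta^*|>c\{n^{-1/2}+\varepsilon(m)\}\big]\ge\tfrac12.$$

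*(ii) If $m\le C_0m_n$ for a constant $C_0$, there is a constant $c_1>0$ such that, for all $z>0$ and with $Z\sim\mathcal N(0,1)$,*
$$\liminf_{n\to\infty}\ \inf_{\theta^\dagger}\ \sup_{\mathcal M(0)}\mathrm P\big(\sqrt n\,|\theta_1^\dagger-\theta_1^*|>z\big)\ge\mathrm P\{(1+c_1)\sigma|Z|>z\}.$$

*Both statements remain true if a run at $x$ reveals the whole function $f(x,\cdot)$.*

On $\mathcal M(0)$, OLS is a linear regression of $y_i-u(x_i)$ on $b(x_i)$, so $\sqrt n(\hat\theta_1-\theta_1^*)\to\mathcal N(0,\sigma^2)$ uniformly. Part (ii) shows that no constant multiple of $m_n$ runs can reproduce this limit.

## 4 Implementation of the BWLS Calibration

An exact minimization of $\tilde\ell$ could take an unbounded number of runs. We now show that about $q+1$ runs per unit of subsample budget suffice.

### 4.1 Two-step Algorithm

Let $\log n\le m\le n$. Choose an integer $T\ge\log_2\log_2n$ with $T=m^{o(1)}$, for example $T=\lceil\log_2\log_2n\rceil$. Put
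$$r_0=\left\lfloor\frac{m}{T^2(q+2)^2}\right\rfloor,\qquad r=\left\lfloor\frac{(1-1/T)m}{q+1}\right\rfloor,\qquad h=\frac1n.$$
Let $\nabla_h$ be the forward difference gradient with step $h$, and let $\nabla_h^2$ be the matrix of second forward differences. The gradient takes $q+1$ function values, and the two together take $(q+1)(q+2)/2$. Fix a dense sequence in $\Theta$.

**Algorithm 2 (two-step algorithm).**

*Step 1.* Apply Algorithm 1 with budget $r_0$, and call the resulting loss $\tilde\ell_0$. Minimize $\tilde\ell_0$ over the first $T$ points of the dense sequence. From that point, iterate
$$\theta\mapsto\theta-\{\nabla_h^2\tilde\ell_0(\theta)\}^{-1}\nabla_h\tilde\ell_0(\theta)$$
$T$ times. Call the result $\theta_0$, and set $H_0=\nabla_h^2\tilde\ell_0(\theta_0)$.

*Step 2.* Apply Algorithm 1 with budget $r$ to obtain $\tilde\ell$, and return
$$\breve\theta=\theta_0-H_0^{-1}\nabla_h\tilde\ell(\theta_0).$$

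If a matrix is singular or a requested parameter lies outside $\Theta$, the algorithm stops and returns any point of $\Theta$.

Step 1 uses at most $r_0\{T+(T+1)(q+1)(q+2)/2\}\le r_0T(q+2)^2\le m/T$ runs. Step 2 uses at most $(q+1)r$. The total is therefore at most $m$.

### 4.2 Asymptotic Properties

**Theorem 3.** *Assume (H.1)–(H.4), and let $\log n\le m\le n$. Then $\breve\theta-\tilde\theta=o_p(m^{-1/2})$. If (H.5) also holds, then $\breve\theta-\tilde\theta=o_p\{\varepsilon(m)\}$. In that case*
$$\breve\theta-\theta^*=O_p\{n^{-1/2}+\varepsilon(m)\},$$
*and the conclusions of Theorem 1(iii) hold for $\breve\theta$ whenever $m/m_n\to\infty$.*

Theorems 2 and 3 show that (1.1) is the minimax rate. They also show that $m/m_n\to\infty$ is necessary and sufficient for uniform full-data efficiency.

For comparison, the best worst-case uniform error in recovering an $s$-Hölder function of $d$ variables from $m$ values has order $m^{-s/d}$ (Novak, 1988). A surrogate with error $o(n^{-1/2})$ thus needs $m\gg n^{d/(2s)}$, even if the dependence on $\theta$ is known. When $d=4$ and $s=2$, that is more than $n$ runs, whereas Theorem 3 needs only $m\gg\sqrt n$.

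**Remark 4.1.** Once $k+1\ge s$, the algorithms use $s$ only through $K$. With $K=R$, the proofs of Theorem 1(i) and Theorem 3 give $\breve\theta-\hat\theta=O_p\{m^{-1/2-s/d}+(mn)^{-1/2}\}$. So the optimal rate for constant $\delta$ and the efficiency threshold are both attained without knowing $s$.

### 4.3 Uncertainty Quantification of the BWLS Estimator

Step 2 already computes $\hat\psi_i=\nabla_h\ell_i(\theta_0)$ on the subsample. At no further cost, we estimate $\Sigma$ by
$$\hat\Sigma=\frac1nH_0^{-1}\Big(\sum_iw_i\hat\psi_i\hat\psi_i^T\Big)H_0^{-1}.$$
For smaller budgets we also need the subsampling covariance $\tilde\Sigma=J^{-1}\mathrm{Var}^*(\sum_iw_i\psi_i)J^{-1}$. Draw a conditionally independent copy $(w_i')$ of the weights. With at most $m$ further runs, compute
$$\breve\Sigma=\frac12H_0^{-1}\Big(\sum_G\hat Z_G\hat Z_G^T\Big)H_0^{-1},\qquad \hat Z_G=\sum_{i\in G}(w_i-w_i')\hat\psi_i,$$
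where $G$ ranges over the strata. For this estimator we use a fourth moment condition.

**(H.6)** We have $\mathrm Ee_i^4\le C$, $\|\Delta\|_4\le\delta$ and $\omega_4(N)\le CN^{-s}$. Moreover, either $\delta\ge r^{-s/d}$, or the design is i.i.d. with a density of at least $c$ on $[0,1]^d$.

**Theorem 4.** *Assume (H.1)–(H.5), and let $\log n\le m\le n$.*

*(i) In the fixed case, $n\hat\Sigma\to J^{-1}VJ^{-1}$ in probability.*

*(ii) Assume (H.6), and write $\varepsilon=\varepsilon(r)$. Then $\tilde\Sigma=O_p(\varepsilon^2)$ and $\breve\Sigma-\tilde\Sigma=o_p(\varepsilon^2)$. Uniformly for $t$ in bounded subsets of $\mathbb R^q$,*
$$\mathrm E^*\exp\{\mathrm it^T(\breve\theta-\hat\theta)/\varepsilon\}-\exp\{-t^T\tilde\Sigma t/(2\varepsilon^2)\}=o_p(1).$$

In the fixed case with $m/m_n\to\infty$ and $V$ nonsingular, Wald regions based on $\hat\Sigma$ are therefore asymptotically valid. If $m=o(m_n)$, then $\hat\theta-\theta^*=o_p(\varepsilon)$. Part (ii) then gives $\breve\Sigma^{-1/2}(\breve\theta-\theta^*)\to\mathcal N(0,I_q)$, provided that $\varepsilon^2/\lambda_{\min}(\tilde\Sigma)=O_p(1)$.

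## 5 Discussion

We have found the minimax rate for calibration with $n$ physical observations and $m$ runs, and the budget at which the full-data limit is recovered. Efficient calibration can take polynomially fewer runs than an accurate surrogate.

The results are asymptotic, with $d$, $q$ and $k$ fixed, and we have not examined them numerically. The factor $D^2$ in Algorithm 1 grows quickly with $d$ and $k$. The finite differences in Algorithm 2 presume exact outputs, so stochastic simulators are not covered. We leave open whether the perfect-model rate for $m=o(m_n)$ can be attained without knowing $s$.

## Supplementary Material: Technical Proofs

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Suppose that more than $D$ weights are positive. Choose $D+1$ of them, and find a nonzero vector $z$ supported on these indices with $\sum_jz_j\phi_j=0$. The first coordinate gives $\sum_jz_j=0$, so $z$ has entries of both signs. Hence
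$$t_+=\max\{t:v+tz\ge0\},\qquad t_-=\max\{t:v-tz\ge0\}$$
are positive and finite. Move to $v+t_+z$ with probability $t_-/(t_++t_-)$, and to $v-t_-z$ otherwise. The move has mean zero, preserves $\sum_jv_j\phi_j$, and sets another weight to zero. It costs $O(D^3)$ operations, and at most $l$ moves are needed. ∎

*Proof of Lemma 3.2.* There are at most $n/n_0+N_K^d\le2K$ clusters, each of size at most $n_0\le2n/R$. A stratum thus has at most $3n/R$ observations. At most $R$ strata reach the size $n/R$, and each coarse cube contains at most one other stratum. Each stratum keeps at most $D$ clusters, with at most $D$ observations in each, which gives at most $2RD^2\le r$ in total.

The reductions are independent given the data. This gives the independence of the strata and $\mathrm E^*w_i=(|A|/n)(1/|A|)=1/n$. Step 4 gives the first identity in (3.2). Summing it over the clusters in $G$ and using Step 3 gives the second. ∎

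### A.2 Proof of Theorem 1

For vectors $z=(z_1,\dots,z_n)$ determined by $\mathcal D_n$, put
$$\|z\|_{n,p}^p=\frac1n\sum_i|z_i|^p,\qquad \xi_G(z)=\sum_{i\in G}(w_i-1/n)z_i.$$
Given $\mathcal D_n$, the $\xi_G(z)$ are independent and centered. By (3.2), $\sum_{i\in G}w_i=|G|/n\le3/R$. Hölder's inequality therefore gives
$$\Big|\sum_{i\in G}w_iz_i\Big|^p\le(3/R)^{p-1}\sum_{i\in G}w_i|z_i|^p.$$
Take expectations, and note that centering costs at most a factor $2^p$. Since $R\asymp r$,
$$\sum_G\mathrm E^*|\xi_G(z)|^p\le Cr^{1-p}\|z\|_{n,p}^p,\qquad p\in\{2,4\}.\tag{A.1}$$
In particular, for any deterministic sequence $a_n>0$,
$$\|z\|_{n,2}=O_p(a_n)\quad\Longrightarrow\quad\sum_i(w_i-1/n)z_i=O_p(r^{-1/2}a_n).\tag{A.2}$$
For the scores, balancing gives a stronger bound.

**Lemma A.1.** *Under (H.1)–(H.4), $\sum_G\mathrm E|\xi_G(\psi)|^2\le Cr^{-1}\omega_2(N_R)^2$. Moreover,*
$$\sum_G\mathrm E|\xi_G(\psi)|^p\le Cr^{1-p/2}\varepsilon(r)^p\tag{A.3}$$
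*for $p=2$ if (H.5) also holds, and for $p=4$ if (H.6) also holds.*

*Proof.* Let $P_1,P_2$ attain $\omega_p(N)$, and put $z_i^N=-2y_iP_1(x_i)+2P_2(x_i)$. Since $\mathrm E(|y_i|^p\mid x_i)\le C$, the first form in (3.1) gives
$$\mathrm E\|\psi-z^N\|_{n,p}^p\le C\omega_p(N)^p.\tag{A.4}$$

*Coarse scale.* Within a stratum, $z_i^{N_R}$ is a fixed linear function of $\phi_i$. Hence $\xi_G(z^{N_R})=0$ by (3.2). Applying (A.1) to $\psi-z^{N_R}$ yields
$$\sum_G\mathrm E|\xi_G(\psi)|^p\le Cr^{1-p}\omega_p(N_R)^p.$$
This proves the first claim. Since $N_R\asymp r^{1/d}$, it also proves (A.3) when $R\ge m_n$ or $\delta\ge r^{-s/d}$.

*Fine scale.* Now suppose that $R<m_n$ and $\delta<r^{-s/d}$. Then $K=\lceil m_n\rceil$ and $\varepsilon(r)=r^{-1/2}(\rho_n+\delta)$. Let a bar denote the operation that replaces each entry by its cluster average. This operation does not increase $\|\cdot\|_{n,p}$.

For $z=z^{N_K}$, the first identity in (3.2) gives $\sum_{i\in A}w_i(z_i-\bar z_i)=0$ in every cluster. The same holds with the weights $1/n$, so $\xi_G(z-\bar z)=0$. Therefore
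$$\xi_G(\psi)=\xi_G\big(\bar\psi+(\psi-z)-\overline{(\psi-z)}\big).$$
By (A.1), (A.4) and (2.1),
$$\sum_G\mathrm E|\xi_G(\psi)|^p\le Cr^{1-p}\big(\mathrm E\|\bar\psi\|_{n,p}^p+\rho_n^p\big).\tag{A.5}$$

The clusters depend only on the design. Given the design, the average of $e_ig(x_i)$ over $A$ has $p$th absolute moment at most $C|A|^{-p/2}$. The second form in (3.1) thus gives
$$\mathrm E\|\bar\psi\|_{n,p}^p\le C\delta^p+\frac Cn\,\mathrm E\sum_A|A|^{1-p/2}.\tag{A.6}$$
For $p=2$, the last term is at most $CK/n\le C\rho_n^2$.

For $p=4$, (H.6) implies that the design density is bounded below. By Chernoff's inequality, all fine cubes contain at least $cn/K$ observations, except with probability at most $Ke^{-cn/K}=o(K/n)$. A cluster in $Q$ has size at least $\min(n_Q,n_0/4)$, which is then at least $cn/K$. There are at most $2K$ clusters, so the last term of (A.6) is at most $C(K/n)^2\le C\rho_n^4$. In both cases, (A.5) gives (A.3). ∎

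**Lemma A.2.** *Assume (H.1)–(H.4) and $r\to\infty$. Let $l$ be either $\ell$ or $\tilde\ell$.*

*(a) $\sup_\Theta|l(\theta)-l(\theta^*)-L(\theta)+L(\theta^*)|=o_p(1)$.*

*(b) $\nabla^2\ell(\theta^*)=J+o_p(1)$ and $\nabla^2\tilde\ell(\theta^*)=\nabla^2\ell(\theta^*)+O_p(r^{-1/2})$.*

*(c) With probability tending to one, the derivatives of $l$ of orders one to three are bounded by $C$ on $\Theta_0$, and $\nabla^2l\succeq cI_q$ on a ball of fixed radius about $\theta^*$.*

*Proof.* Let $B_i=1+|y_i|$, so that $\mathrm EB_i^2\le C$. By (H.3), the function $\ell_i(\theta)-\ell_i(\theta^*)$ and its Lipschitz constant are bounded by $CB_i$. So are its first three derivatives on $\Theta_0$. By Chebyshev's inequality and (A.2), both $n^{-1}\sum_iB_i$ and $\sum_iw_iB_i$ are at most $C$ with probability tending to one. This gives the derivative bounds and a constant Lipschitz bound for $l$.

Chebyshev's inequality, (H.4) and (A.2) also give (b), as well as the convergence in (a) at each fixed $\theta$. A finite net of $\Theta$ and the Lipschitz bounds make that convergence uniform. Finally, (H.2) bounds $J$ below by a positive multiple of $I_q$. Together with (b) and the bound on third derivatives, this completes (c). ∎

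*Proof of Theorem 1.* By Lemma A.2(a) and (H.2), both $\hat\theta$ and $\tilde\theta$ are consistent. With probability tending to one, they are thus stationary points lying in the ball of Lemma A.2(c). By (H.1) and (H.4), $\nabla\ell(\theta^*)=O_p(n^{-1/2})$. Integrating the Hessian along the segment from $\theta^*$ to $\hat\theta$ gives
$$\hat\theta-\theta^*=-\{J^{-1}+o_p(1)\}\frac1n\sum_i\psi_i=O_p(n^{-1/2}).\tag{A.7}$$

Let $U=\sum_G\xi_G(\psi)$. Because $\nabla\ell(\hat\theta)=0$,
$$\nabla\tilde\ell(\hat\theta)=U+\sum_i(w_i-1/n)\{\nabla\ell_i(\hat\theta)-\psi_i\}.$$
The vectors in braces are determined by $\mathcal D_n$ and bounded by $CB_i|\hat\theta-\theta^*|$. By (A.2), the last sum is $O_p\{(nr)^{-1/2}\}$. Integrating $\nabla^2\tilde\ell$ from $\hat\theta$ to $\tilde\theta$ now gives
$$\tilde\theta-\hat\theta=-\{J^{-1}+o_p(1)\}U+O_p\{(nr)^{-1/2}\}.\tag{A.8}$$

Since $\mathrm E|U|^2=\sum_G\mathrm E|\xi_G(\psi)|^2$, Lemma A.1 and (2.1) give the rates in (i) and (ii). In the fixed case, $\omega_2(N)\to0$. Indeed, continuous functions on $[0,1]^d$ are dense in $L_2(F)$, and they are uniform limits of step functions on the grids. Part (iii) follows from (ii), (2.1), (A.7) and the central limit theorem for the i.i.d. vectors $\psi_i$. ∎

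### A.3 Proof of Theorem 2

We construct Gaussian priors that give probability $1-o(1)$ to the model class. The supremum of an error probability over the class is then at least its prior average minus $o(1)$.

*Step 1: a partition of unity.* Take $\chi\in C^\infty(\mathbb R)$, nonnegative and zero outside $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For an integer $M\ge2$ and $j\in\{0,\dots,M-1\}^d$, put
$$\chi_j(x)=\prod_{l=1}^d\sum_{z\in\mathbb Z}\chi(Mx^{(l)}-j_l-Mz),$$
where $x^{(l)}$ is the $l$th coordinate of $x$. Then $\sum_j\chi_j=1$ and $\int\chi_j=M^{-d}$. At any point, at most $2^d$ of these functions have a nonzero value or derivative. Hence
$$\Big\|\sum_j\beta_j\chi_j\Big\|_{H^s}\le C_sM^s\Big(M^{-d}\sum_j\beta_j^2\Big)^{1/2}.$$
For integer $s$ this follows by differentiation, and for other $s$ by the interpolation inequality. By Jensen's inequality, the $L_2$ norm of the sum is at most $(M^{-d}\sum_j\beta_j^2)^{1/2}$. Its supremum norm is at most $\max_j|\beta_j|$.

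Let the $\beta_j$ be i.i.d. $\mathcal N(0,a^2)$, where $0<a\le c_0M^{-s}$, $c_0=1/(4C_s)$ and $M\to\infty$. With probability tending to one, $u_0=\sum_j\beta_j\chi_j$ then satisfies
$$\|u_0\|_{H^s}\le\tfrac12,\qquad \|u_0\|_2\le2a,\qquad \sup|u_0|\le\tfrac12.\tag{A.9}$$

*Step 2: adaptive runs.* In both priors below, $u=\sum_j\eta_j\chi_j$ for some coefficients $\eta_j$. The whole function $f(x,\cdot)$ is determined by the at most $2^d$ coefficients with $\chi_j(x)>0$. Let $S$ collect these indices over all the runs, so that $|S|\le2^dm$.

Fix the internal random numbers of the procedure, and fix a set $S_0$ with $|S_0|\le2^dm$. The event $\{S=S_0\}$ is determined by $(\mathcal D_n,\eta_{S_0})$: execute the procedure using these coefficients, and stop if it requests any other. On this event, $\theta^\dagger$ is also determined by $(\mathcal D_n,\eta_{S_0})$.

Suppose that, on an event $\mathcal E$ determined by the design, the law of $\theta_1^*$ given $(\mathcal D_n,\eta_{S_0})$ is normal with variance at least $v^2$ for every such $S_0$. A normal law gives an interval of fixed length the most mass when the interval is centered at its mean. Conditioning and then summing over $S_0$ therefore yields
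$$\mathrm P(|\theta_1^\dagger-\theta_1^*|>z)\ge\mathrm P(\mathcal E)\,\mathrm P(v|Z|>z).\tag{A.10}$$

*Step 3: the discrepancy term.* Suppose that $\delta>0$. Take
$$M=\lceil(2^{d+1}m)^{1/d}\rceil,\qquad a=\min(\delta/2,c_0M^{-s}),\qquad \zeta=0,\qquad u=u_0.$$
On the event (A.9), orthogonal projection gives $\theta^*=-\int ub$, $|\theta^*|\le1/2$ and $\|\Delta\|_2\le\|u\|_2\le\delta$. The model therefore belongs to $\mathcal M(\delta)$. Off that event, define the target by the same formula.

The data are independent of the coefficients, and $\theta_1^*=-M^{-d}\sum_j\beta_j$. At least half of the indices lie outside $S_0$. Thus (A.10) holds with $\mathrm P(\mathcal E)=1$ and
$$v^2=\frac{a^2}{2M^d}\ge\frac cm\min(\delta,m^{-s/d})^2.\tag{A.11}$$

*Step 4: perfect models.* Let $M^d\asymp m_n$, $a=c_0M^{-s}$, $\gamma\in[0,1]$ and $\tau\to0$. Draw $t\sim\mathcal N(0,\tau^2)$ independently of the $\beta_j$, and set
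$$\eta_j=\beta_j-\gamma t,\qquad u=u_0-\gamma t,\qquad \zeta=t+u.$$
The target is $\theta^*=(t,0,\dots,0)^T$. By (A.9), the model belongs to $\mathcal M(0)$ with probability tending to one.

Let $\mathcal E$ be the event that $\sum_i\chi_j(x_i)\le2nM^{-d}$ for all $j$. The summands lie in $[0,1]$ and have mean $M^{-d}$, so Chernoff's inequality gives $\mathrm P(\mathcal E^c)\le M^d\exp\{-n/(3M^d)\}\to0$.

Given $(\mathcal D_n,\eta_{S_0})$, the vector $(t,\eta_{S_0^c})$ is Gaussian. Its precision matrix has the quadratic form
$$\mathcal Q(t,\alpha)=\frac{t^2}{\tau^2}+\frac1{a^2}\sum_j(\alpha_j+\gamma t)^2+\frac1{\sigma^2}\sum_i\Big\{t+\sum_j\alpha_j\chi_j(x_i)\Big\}^2,$$
where $\alpha_j=0$ for $j\in S_0$. By the Schur complement formula, the reciprocal of the conditional variance of $t$ equals $\min_\alpha\mathcal Q(1,\alpha)$.

To bound this minimum, choose $\alpha_j=-\gamma$ for $j\notin S_0$. The expression in braces becomes $1-\gamma+\gamma\sum_{j\in S_0}\chi_j(x_i)$. It lies in $[0,1]$ and so is at least as large as its square. Hence (A.10) holds with
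$$v^{-2}=\frac1{\tau^2}+\frac{2^d\gamma^2m}{a^2}+\frac n{\sigma^2}\Big(1-\gamma+\frac{2^{d+1}\gamma m}{M^d}\Big).\tag{A.12}$$

*Step 5: part (i).* In Step 4, take $M=\lceil m_n^{1/d}\rceil$. Then $a\asymp\rho_n$ and $n/M^d\le\rho_n^{-2}$. The choice $\gamma=0$, $\tau=n^{-1/2}$ gives $v\ge cn^{-1/2}$. The choice $\gamma=1$, $\tau=m^{-1/2}\rho_n$ gives $v\ge cm^{-1/2}\rho_n$.

Together with (A.11), we now have one prior for each term in (1.1). For each $n$, use the prior for the largest term. Then $v\ge c\{n^{-1/2}+\varepsilon(m)\}$, and (A.10) with $z=v/2$ proves (i).

*Step 6: part (ii).* In Step 4, take $M=\lceil(2^{d+2}C_0m_n)^{1/d}\rceil$ and $\tau=n^{-1/4}$. Then $2^{d+1}m/M^d\le1/2$. Since $m_n^{1+2s/d}=n$, there is a constant $C_1\ge1$ with $2^dm/a^2\le C_1n/\sigma^2$. For $\gamma=1/(4C_1)$, (A.12) gives
$$v^{-2}\le\frac n{\sigma^2}\{o(1)+C_1\gamma^2+1-\gamma/2\}=\frac n{\sigma^2}\{1-\gamma/4+o(1)\}.$$
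By (A.10), part (ii) holds with $1+c_1=(1-\gamma/4)^{-1/2}$. ∎

### A.4 Proof of Theorem 3

We have $T\to\infty$, $r\asymp m$ and $r_0=m^{1-o(1)}$. Let $\tilde\theta_0$ be the exact minimizer of $\tilde\ell_0$. The covering radius of the first $T$ points of the dense sequence tends to zero. By Lemma A.2(a) and (H.2), the starting point of the iteration is therefore consistent, and its distance from $\tilde\theta_0$ is $o_p(1)$.

Work on the event of Lemma A.2(c). Near $\theta^*$, the differences $\nabla_h\tilde\ell_0$ and $\nabla_h^2\tilde\ell_0$ are within $Ch$ of the corresponding derivatives. In particular, $\nabla_h^2\tilde\ell_0$ has a bounded inverse. One iteration $\theta\mapsto\theta^+$ satisfies
$$\theta^+-\tilde\theta_0=\{\nabla_h^2\tilde\ell_0(\theta)\}^{-1}\{\nabla_h^2\tilde\ell_0(\theta)(\theta-\tilde\theta_0)-\nabla_h\tilde\ell_0(\theta)\}.$$
Since $\nabla\tilde\ell_0(\tilde\theta_0)=0$, Taylor's theorem gives $|\theta^+-\tilde\theta_0|\le C_2(|\theta-\tilde\theta_0|^2+h)$ on a ball of fixed radius, for some constant $C_2$.

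Let $a_j$ be $2C_2$ times the distance of the $j$th iterate from $\tilde\theta_0$. Then $a_{j+1}\le\max(a_j^2,4C_2^2h)$ and $a_0=o_p(1)$. By induction, with probability tending to one, all iterates stay in the ball and
$$a_T\le\max(2^{-2^T},4C_2^2h)\le C/n.$$
Thus $\theta_0-\tilde\theta_0=O_p(1/n)$.

By Theorem 1(i) and (A.7), both $\theta_0$ and $\tilde\theta$ are within $O_p(r_0^{-1/2})$ of $\theta^*$. Let $\bar H$ be the average of $\nabla^2\tilde\ell$ over the segment between them. By Lemma A.2(b) and (c), both $H_0$ and $\bar H$ equal $\nabla^2\ell(\theta^*)+O_p(r_0^{-1/2})$. Also, $\nabla_h\tilde\ell(\theta_0)=\bar H(\theta_0-\tilde\theta)+O_p(h)$. Hence
$$\breve\theta-\tilde\theta=H_0^{-1}(H_0-\bar H)(\theta_0-\tilde\theta)+O_p(1/n).\tag{A.13}$$
The right side is $O_p(1/r_0)=o_p(m^{-1/2})$, which proves the first claim.

Under (H.5), Theorem 1(ii) gives $\theta_0-\tilde\theta=O_p\{\varepsilon(r_0)\}$. Moreover,
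$$\varepsilon(r_0)\le(m/r_0)^{1/2+s/d}\varepsilon(m)=m^{o(1)}\varepsilon(m).\tag{A.14}$$
So (A.13) is $O_p\{m^{-1/2+o(1)}\varepsilon(m)+1/n\}$. This is $o_p\{\varepsilon(m)\}$ by (2.1) and $m\le n$. The remaining claims follow from Theorem 1, because $\varepsilon(r)\asymp\varepsilon(m)$. ∎

### A.5 Proof of Theorem 4

Section A.4 shows that $H_0=J+o_p(1)$. By (H.3), with probability tending to one,
$$|\hat\psi_i-\psi_i|\le CB_i(|\theta_0-\theta^*|+h)\quad\text{for all }i.\tag{A.15}$$
Taking expectations also shows that $\sum_i(w_i+w_i')B_i^2=O_p(1)$.

*Part (i).* By (A.15), it suffices to show that $\sum_iw_i\psi_i\psi_i^T\to V$ in probability. Fix $\lambda>0$. By (A.2) and the law of large numbers, the sum over the indices with $|\psi_i|\le\lambda$ converges to $\mathrm E\{\psi_1\psi_1^T1(|\psi_1|\le\lambda)\}$. The remaining sum has expected norm at most $\mathrm E\{|\psi_1|^21(|\psi_1|>\lambda)\}$. Letting $\lambda\to\infty$ proves (i).

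*Part (ii).* Write $\xi_G=\xi_G(\psi)$. By (A.8), (2.1) and Theorem 3,
$$\breve\theta-\hat\theta=-J^{-1}\sum_G\xi_G+o_p(\varepsilon).\tag{A.16}$$
Lemma A.1 gives $\sum_G\mathrm E^*|\xi_G|^2=O_p(\varepsilon^2)$ and $\sum_G\mathrm E^*|\xi_G|^4=O_p(\varepsilon^4/r)$. The first bound shows that $\tilde\Sigma=O_p(\varepsilon^2)$. By the Cauchy–Schwarz inequality, the two bounds together give $\sum_G\mathrm E^*|\xi_G|^3=O_p(\varepsilon^3r^{-1/2})$.

For independent centered real variables $X_G$, a second-order expansion of each characteristic function gives
$$\Big|\mathrm Ee^{\mathrm i\sum_GX_G}-e^{-\sum_G\mathrm EX_G^2/2}\Big|\le\sum_G\mathrm E|X_G|^3.$$
Apply this given $\mathcal D_n$, with $X_G=-t^TJ^{-1}\xi_G/\varepsilon$. The remainder in (A.16) changes the conditional characteristic function by $o_p(1)$, uniformly for bounded $t$. This proves the normal approximation.

For the variance estimator, let $Z_G=\sum_{i\in G}(w_i-w_i')\psi_i$. This is the difference of two conditionally independent copies of $\xi_G$. The matrix $\frac12\sum_GZ_GZ_G^T$ thus has conditional mean $\mathrm{Var}^*(\sum_iw_i\psi_i)$, and each of its entries has conditional variance $O_p(\varepsilon^4/r)$. It is therefore within $o_p(\varepsilon^2)$ of that mean.

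Finally, the Cauchy–Schwarz inequality, (A.15) and (A.14) give
$$\sum_G|\hat Z_G-Z_G|^2\le\frac6R\sum_i(w_i+w_i')|\hat\psi_i-\psi_i|^2=O_p\Big\{\frac{n^{-1}+\varepsilon(r_0)^2}{r}\Big\}=o_p(\varepsilon^2).$$
Since $\sum_G|Z_G|^2=O_p(\varepsilon^2)$, replacing $Z_G$ by $\hat Z_G$ changes the matrix by $o_p(\varepsilon^2)$. Together with $H_0=J+o_p(1)$, this proves that $\breve\Sigma-\tilde\Sigma=o_p(\varepsilon^2)$. ∎
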